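\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bp}{\mathrm{BP}}
\newcommand{\ac}{\mathrm{AC}^0}
\newcommand{\ch}{{\cal H}}
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\poly}{poly}

\title{Limitations on natural proofs of time-space tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using constraint satisfaction problems, which can be viewed as hypothesis classes as in \cite{DS}, we show that $2^{n^{o(1)}}$-wise independent boolean functions on $n$ bits can be computed by deterministic branching programs in time $n^{1+o(1)}$ and space $n^{o(1)}$. It follows, unconditionally, that no $\ac$-natural proof gives a time lower bound of $n^{1+\epsilon}$ for space $n^{\epsilon}$. Under an assumption on refuting constraint satisfaction problems over expanders, the same holds for all natural proofs.
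\end{abstract}

\section{Introduction}
A branching program computes $f:\bits^n\to\bits$ by reading input bits one after another. Its {\em time} $T$ is the number of bits it reads, and its {\em space} $S$ is the number of bits it remembers between reads. This is the standard non-uniform model for time-space tradeoffs. We denote by $\bp(T,S)$ the class of functions computable within these bounds.

For problems with many outputs, such as sorting, tradeoffs like $TS=\Omega(n^2)$ have long been known \cite{BC,Beame}. Decision problems have been far more resistant. Following \cite{BJS,Ajtai}, Beame, Saks, Sun and Vee \cite{BSSV} proved
\[
T=\Omega\left(n\sqrt{\log(n/S)/\log\log(n/S)}\right)
\]
for explicit functions. No function in $\mathbf{NP}$ is known to lie outside $\bp(n^{1+\epsilon},n^{\epsilon})$, for any $\epsilon>0$.

The usual explanation for such an impasse is the natural proofs barrier of Razborov and Rudich \cite{RR}. Most lower bound proofs yield a test that, given a truth table, tells random functions from easy ones. No such test exists for a class that contains pseudorandom functions. This explanation, however, has not reached the range in which time-space lower bounds are stuck. The familiar functions whose whole truth table looks random either store their input or scan it over and over, and their known implementations have $TS=\Omega(n^2)$. Loff, Sherif, Talebanfard and Ugazio \cite{LSTU} recently pointed to such gaps in several other models, and raised the possibility that pseudorandom functions exist right at the known thresholds.

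In this paper we answer this question for time-space tradeoffs, up to a factor of $n^{o(1)}$. Our construction parallels the idea of Daniely and Shalev-Shwartz \cite{DS} to regard an assignment to a constraint satisfaction problem (CSP) as a function whose inputs are the constraints. We show:
\begin{enumerate}
\item\label{i:1} The class $\bp(n^{1+o(1)},n^{o(1)})$ supports $2^{n^{o(1)}}$-wise independent functions.
\item\label{i:2} No $\ac$-natural proof gives a lower bound against $\bp(n^{1+\epsilon},n^\epsilon)$.
\item\label{i:3} No natural proof at all gives such a lower bound.
\item\label{i:4} No natural proof gives a size lower bound of $2^{n^{1/(d-1)+\epsilon}}$ for circuits of depth $d\ge 3$.
\item\label{i:5} Learning $\bp(n^{1+\epsilon},n^\epsilon)$ takes time $\Omega(2^n)$, even with membership queries.
\end{enumerate}
Items \ref{i:1} and \ref{i:2} are the main results, and they are unconditional. Item \ref{i:2} covers the method of \cite{BJS,Ajtai,BSSV} (see example \ref{ex:rect}). Items \ref{i:3}--\ref{i:5} rely on the assumption described next.

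\subsection{The expander assumption}
Let $G$ be a hypergraph on $N$ variables with $m$ edges, each an ordered tuple of $K$ distinct variables. It is {\em $(r,\alpha)$-expanding} if every $a\le r$ edges contain at least $\alpha Ka$ variables between them. For a predicate $P:\bits^K\to\bits$, call $b\in\bits^m$ {\em satisfiable} if some $\psi\in\bits^N$ has $P(\psi|_e)=b_e$ for every edge $e$. A {\em refuter} for $(G,P)$ is a circuit that accepts at least half of all $b\in\bits^m$ and accepts no satisfiable $b$. This is the problem $\mathrm{CSP}(P,\neg P)$ of \cite{DS}, with the hypergraph held fixed.

We say that $P$ has {\em space $s$} if a branching program of space $s$ computes it by reading its $K$ inputs once, from left to right. For example, the XOR-MAJ predicate, which adds the parity of the first half of its inputs to the majority of the second half, has space $O(\log K)$.

\begin{assumption}\label{hyp}
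There are $\eta\in(0,1)$, predicates $P_K$ of space $K^{o(1)}$, and $N=N(K)$ with $K^{3/\eta}\le N\le 2^{K^{o(1)}}$, such that the following holds for every $c$ and all large $K$. If $G$ is an $(N^{1-\eta},1-\eta)$-expanding hypergraph of arity $K$ with $N$ variables and at most $2^K$ edges, then $(G,P_K)$ has no refuter of size $2^{cK}$.
\end{assumption}

{\bf Origin and evidence.} Goldreich \cite{Goldreich} proposed that the map $\psi\mapsto (P(\psi|_e))_e$ is hard to invert when $G$ expands. Applebaum and Raykov \cite{AR} based pseudorandom functions on hypotheses of this type, including ones with large arity and exponentially many edges. Assumption \ref{hyp} is a refutation version of such a hypothesis. Lower bounds against linear and algebraic attacks \cite{AL} and against the sum of squares hierarchy \cite{KMOW} are derived from expansion, though mostly for smaller arity.

{\bf Reasons for caution.} Unlike the random $K$-SAT assumption of \cite{DS}, assumption \ref{hyp} covers structured hypergraphs. Oliveira, Santhanam and Tell \cite{OST} showed that, for other predicates and parameters, structure can be exploited in spite of expansion. We use the assumption only for the hypergraphs of lemma \ref{lem:hyper}, but these are highly structured. We do not know how to obtain items \ref{i:3}--\ref{i:5} from an assumption on random hypergraphs.

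\subsection{Results}
{\bf Independence in small time and space.} A random function $f:\bits^n\to\bits$ is {\em $r$-wise independent} if its values at any $r$ distinct points are independent uniform bits. Logarithms are in base $2$.

\begin{theorem}\label{thm:main}
For every $n\ge 2$ and $4\le r\le 2^n$ there is an $r$-wise independent distribution supported on $\bp(nW,W)$, where
\[
W=2^{O\left(\log^{2/3}n+\sqrt{\log n\cdot\log\log r}\right)}~.
\]
\end{theorem}
In particular, $W=n^{o(1)}$ whenever $r=2^{n^{o(1)}}$. Also, for every $\epsilon>0$ there is $\delta>0$ such that $\bp(n^{1+\epsilon},n^{\epsilon})$ supports $2^{n^{\delta}}$-wise independence for large $n$. The exponent of the time is optimal: when $r>n$, some function in the support changes its value whenever one bit of $0^n$ is flipped, and therefore needs time $n$.

\medskip\noindent
{\bf Natural proofs.} A {\em property} $\Phi=\{\Phi_n\}$ is a sequence of tests on truth tables of length $2^n$. Its {\em density} is the fraction of tables it accepts. It is {\em useful} against a class if, for infinitely many $n$, it rejects all $n$-variate functions in the class. It is {\em natural} if it has density $2^{-O(n)}$ and circuits of size $2^{O(n)}$. It is {\em $\ac$-natural} if it has density $2^{-\poly(n)}$ and constant depth circuits of size $2^{\poly(n)}$.

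\begin{corollary}\label{cor:ac0}
For every $\ac$-natural property $\Phi$ there is $W=2^{O(\log^{2/3}n)}$ such that, for all large $n$, $\Phi_n$ accepts a function in $\bp(nW,W)$. Hence, for every $\epsilon>0$, no $\ac$-natural property is useful against $\bp(n^{1+\epsilon},n^{\epsilon})$.
\end{corollary}

\begin{remark}\label{rem:large}
The last conclusion holds even if the size of the constant depth test, and the inverse of its density, are as large as $2^{2^{n^{o(1)}}}$.
\end{remark}

\noindent
{\bf Additional results.} The construction behind theorem \ref{thm:main} works with every predicate of small space. This gives the following, for all constants $\epsilon>0$ and $d\ge 3$.

\begin{theorem}\label{thm:natural}
Under assumption \ref{hyp}, no natural property is useful against $\bp(n^{1+\epsilon},n^{\epsilon})$.
\end{theorem}

\begin{theorem}\label{thm:depth}
Under assumption \ref{hyp}, no natural property is useful against circuits of depth $d$ and size $2^{n^{1/(d-1)+\epsilon}}$.
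\end{theorem}

\begin{theorem}\label{thm:learn}
Under assumption \ref{hyp}, neither of these two classes can be learnt to error $\frac14$ in time $2^n/10$, even under the uniform distribution and with membership queries.
\end{theorem}

Corollary \ref{cor:ac0} and remark \ref{rem:large} follow from theorem \ref{thm:main} and Braverman's theorem (section \ref{sec:wrap}). Theorem \ref{thm:natural} is proved in section \ref{sec:natural}. Theorems \ref{thm:depth} and \ref{thm:learn} follow from it by standard arguments (section \ref{sec:rest}). The exponent $\frac1{d-1}$ in theorem \ref{thm:depth} is optimal, since H{\aa}stad's lower bound \cite{Hastad} is natural. The theorem is consistent with the recently announced $2^{\omega(\sqrt n)}$ lower bound for depth three \cite{OpenAI}.

\subsection{Related work}
The closest earlier work is \cite{OST}. It observed that lossless expanders with a simple neighbor function would, if Goldreich's generator is secure on them, limit natural proofs against weak classes. It also raised the problem of finding such expanders. The implication in section \ref{sec:natural} is of this kind. Our contribution is the expander, whose neighbor function is simple in the sense of time and space. Evaluating a local predicate on a succinctly described expander is also the approach of \cite{AR}.

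Unconditional barriers for $\ac$-natural proofs go back to \cite{RR}. Loff et al.\ \cite{LSTU} proved such barriers for constant depth circuits, one of them through bounded independence, and they discuss a candidate for a tight barrier. They note that pseudorandom functions in $\mathrm{NC}^1$ rule out natural proofs beyond size $2^{n^{c/(d-1)}}$ for some constant $c$. Theorem \ref{thm:depth} brings $c$ arbitrarily close to $1$, under a different assumption. The very efficient pseudorandom functions of \cite{FLY} first hash the input to a short string, so they do not fool a test that sees the whole truth table.

The passage from expansion to independence is due to Siegel \cite{Siegel}. Christiani, Pagh and Thorup \cite{CPT} gave recursive constructions of such expanders for the word RAM, where the input is held in memory. Using sparse parities of a different density for each distance scale is an idea of G\'al et al.\ \cite{GHKPV}. Cook and Moshkovitz \cite{CM} constructed codes that are encodable in almost linear time and sub-polynomial space. A code has to separate pairs of inputs, whereas we have to separate large sets. The ball growing argument in section \ref{sec:scale} is standard (e.g.\ \cite{Awerbuch}).

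\section{Preliminaries}
\subsection{Branching programs and natural properties}
A {\em branching program} of time $T$ and space $S$ has layers $0,\ldots,T$, each with at most $2^S$ nodes, and a start node in layer $0$. A node in layer $i<T$ is labeled by a variable and has two edges into layer $i+1$, one for each value of that variable. Nodes in layer $T$ are labeled by outputs. The class $\bp(T,S)$ is closed under fixing variables. Constant depth circuits have AND and OR gates of unbounded fan-in, over literals.

We identify $\bits^n$ with $\mathbb F_2^n$. Distances and diameters refer to the Hamming metric.

\begin{example}\label{ex:rect}
An embedded rectangle is a set $z+V+V'$, where $V,V'\subset\bits^n$ are supported on disjoint sets of coordinates. The proofs in \cite{BJS,Ajtai,BSSV} show that a function with a fast program of small space is constant on an embedded rectangle with very large $V$ and $V'$. Consider the property of being non-constant on every embedded rectangle with $|V|=|V'|=3n$. There are at most $2^{n+6n^2}$ such rectangles, so the property is a CNF of size $2^{O(n^2)}$. A random function is constant on a given one with probability $2^{1-9n^2}$. Hence the property has density $1-o(1)$, and it is $\ac$-natural.
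\end{example}

\begin{theorem}[\cite{Braverman}]\label{thm:brav}
For every depth $d$ there is $c$ such that the following holds for $\beta\in(0,\frac12]$. The acceptance probability of a circuit of depth $d$ and size $Q\ge 2$, under any $(\log(Q/\beta))^c$-wise independent distribution, is within $\beta$ of its acceptance probability under the uniform distribution.
\end{theorem}

\subsection{Addressing schemes}
An {\em addressing scheme} of {\em arity} $K$ and {\em length} $\ell$ is a list $\Gamma=(\Gamma_1,\ldots,\Gamma_K)$ of maps $\bits^n\to\bits^\ell$. It describes a hypergraph with variable set $[K]\times\bits^\ell$, in which each $x\in\bits^n$ names the edge $((1,\Gamma_1(x)),\ldots,(K,\Gamma_K(x)))$. For $A\subset\bits^n$ let
\[
\loss(\Gamma,A)=\sum_{t=1}^K\left(|A|-|\Gamma_t(A)|\right)~.
\]
The edges named by $A$ contain exactly $K|A|-\loss(\Gamma,A)$ variables.

A {\em collision} is a pair $(t,\{x,y\})$ with $x\ne y$ and $\Gamma_t(x)=\Gamma_t(y)$. Its {\em distance} is the distance between $x$ and $y$. A {\em pattern on $A$} is a set of collisions between points of $A$, in which the pairs $\{x,y\}$ that share the same $t$ are disjoint. A fiber of $\Gamma_t$ with $k\ge1$ points in $A$ contributes $k-1$ to the loss, and the largest number of disjoint pairs in it is $\lfloor k/2\rfloor$. Therefore,
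\begin{equation}\label{eq:pattern}
\tfrac12\loss(\Gamma,A)\;\le\;\text{the maximal size of a pattern on }A\;\le\;\loss(\Gamma,A)~.
\end{equation}

\subsection{A parallel with \cite{DS}}
Building on \cite{DLS}, Daniely and Shalev-Shwartz exchange the usual roles in a CSP. A constraint becomes an input, and an assignment becomes a hypothesis. In our setting, an assignment $\psi:[K]\times\bits^\ell\to\bits$ defines
\[
h_\psi(x)=P\big(\psi(1,\Gamma_1(x)),\ldots,\psi(K,\Gamma_K(x))\big)~,
\]
and $\ch_{\Gamma,P}$ denotes the class of all these functions. The satisfiable right hand sides of the CSP are exactly the truth tables of the members of $\ch_{\Gamma,P}$. So, once $\ch_{\Gamma,P}$ is realized inside a class, any test that certifies non-membership in that class refutes the CSP.

\section{Proof of theorem \ref{thm:main}}
\subsection{An overview}
We seek a scheme $\Gamma$ that has small loss on every set of at most $r$ points, and for which $\ch_{\Gamma,P}$ is realized by fast programs of small space. Theorem \ref{thm:main} will follow by taking $P$ to be parity.

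\subsubsection*{Paying for the first layer}
In \cite{DS}, hypotheses are realized on top of a first layer of computation that is common to all assignments. That layer costs nothing, as the reduction applies it to the examples. Here the test sees the function on all of $\bits^n$, so the program has to compute the first layer, $\Gamma$, by itself. The addresses should determine $x$, so $K\ell\ge n$. If each address is stored in memory and takes a pass over the input, then $TS\ge n^2$.

We therefore let the addresses share most of their work. They will correspond to the leaves of a $J$-ary tree, with $J=n^{o(1)}$. Each vertex of the tree computes a few parities of $x$, and an address consists of the parities along a path from the root. A vertex at depth $i+1$ is responsible for pairs of inputs at distance between $J^i$ and $J^{i+1}$. For this it needs parities of only about $n/J^i$ variables. Hence each level of the tree costs $n^{1+o(1)}$ reads.

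\subsubsection*{Letting the address choose the parities}
Random sparse parities separate pairs, but a direct union bound fails for large sets. A set may have many points and few distinct differences, and then a single unlucky matrix creates many collisions.

To overcome this, we build the address in rounds. In each round, the address computed so far selects the matrix that is applied next. If sets of size $a$ are already well separated, then a set of size $Ja$ splits, apart from a few exceptions, into fibers of at most $J$ points. Different fibers meet independent matrices, so many collisions require many independent accidents. This suffices for a union bound over all sets of small diameter (section \ref{sec:round}). A ball growing argument then handles sets of any diameter, one distance scale at a time (section \ref{sec:scale}).

\subsection{From sets of size $a$ to sets of size $Ja$}\label{sec:round}
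Fix $n\ge2$, $4\le r\le 2^n$ and an integer $J\ge 2$, and let $L=\log r$. A scheme of arity $K$ is {\em $(D,\delta)$-separating} if, for every $A$ with $|A|\le r$, every pattern on $A$ whose collisions all have distance $<D$ has size at most $\delta K|A|$.

Let $M=(M_{t,\sigma})_{t\in[K],\sigma\in\bits^\ell}$ be a collection of $\lambda\times n$ matrices over $\mathbb F_2$. The {\em extension} of $\Gamma$ by $M$ is the scheme of length $\ell+\lambda$ given by
\[
\Gamma^M_t(x)=\left(\Gamma_t(x),\;M_{t,\Gamma_t(x)}\,x\right)~.
\]
Every collision of $\Gamma^M$ is a collision of $\Gamma$. Thus an extension never increases the loss, and it preserves the property of being $(D,\delta)$-separating.

\begin{lemma}\label{lem:round}
Let $a\ge1$ and $1\le D\le n$ be integers, let $\delta\in(0,1)$, and put $K=JD$ and $E=2(L+1)K$. Let $\Gamma$ be a $(D,\delta)$-separating scheme of arity $K$ and length $\ell$. Suppose that $\loss(\Gamma,A)\le\gamma K|A|$ for every $A$ of diameter $\le E$ and size $\le\min(a,r)$. Put
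\[
\lambda_0=\left\lceil\frac{60JL\log n}{\delta}\right\rceil~,\qquad
\lambda=\begin{cases}\lambda_0 & a\ge n\\ \lambda_0+3\ell & a<n\end{cases}~.
\]
Then there is a collection $M$ of $\lambda\times n$ matrices, with rows of weight $\le\lceil n/D\rceil$, such that
\[
\loss(\Gamma^M,A)\le(\gamma+3\delta)K|A|
\]
for every $A$ of diameter $\le E$ and size $\le\min(Ja,r)$.
\end{lemma}

\begin{proof}
Sets of size at most $a$ need no attention. Call $A$ {\em relevant} if its diameter is at most $E$ and $a<|A|\le\min(Ja,r)$.

Before choosing $M$, we make the following choices for every relevant $A$. Partition $A$ into at most $J$ parts of size at most $a$. For each $t$, form $A_t\subset A$ by taking, from each part, one point for each value that $\Gamma_t$ attains on that part. Applying the hypothesis to the parts gives
\begin{equation}\label{eq:reps}
\sum_{t=1}^K|A\setminus A_t|\le\gamma K|A|~.
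\end{equation}
Each fiber $A_{t,\sigma}=\{x\in A_t:\Gamma_t(x)=\sigma\}$ has at most $J$ points. Call $(t,\sigma)$ {\em bad} for $A$ if $M_{t,\sigma}(x+y)=0$ for some $x,y\in A_{t,\sigma}$ at distance $\ge D$. Let $\mu=\delta/J$. We first find $M$ for which every relevant $A$ has at most $\mu K|A|$ bad pairs $(t,\sigma)$.

Choose all rows of all matrices independently. Each row is a sum of $\lceil n/D\rceil$ independent vectors, each of which is $0$ w.p.\ $\frac12$ and a uniform unit vector otherwise. If $z$ has weight $|z|\ge D$, then a row $w$ satisfies
\[
\mathbb E\,(-1)^{\langle w,z\rangle}=\left(1-|z|/n\right)^{\lceil n/D\rceil}\le 1/e~.
\]
So $\langle w,z\rangle=0$ w.p.\ at most $\frac34$, and $\Pr(M_{t,\sigma}z=0)\le (3/4)^\lambda\le 2^{-\lambda/3}$.

Fix a size $k$, and let $v=\lfloor\mu Kk\rfloor+1$. Every relevant set of size $k$ is a translate of a $k$-subset of the ball of radius $E$ around $0$. There are at most $(n+1)^{Ek}$ such subsets. We bound the probability that some relevant set of size $k$ has $v$ bad pairs, in two cases.
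\begin{itemize}
\item Suppose that $a\ge n$. Then $k>n$, so there are at most $2^n(n+1)^{Ek}\le(n+1)^{2Ek}$ relevant sets of size $k$. Each has at most $Kk$ non-empty fibers. These are bad independently, each w.p.\ at most $J^22^{-\lambda_0/3}$. Hence a given set has $v$ bad pairs w.p.\ at most
\[
\binom{Kk}{v}\left(J^22^{-\lambda_0/3}\right)^v\le\left(eJ^2\mu^{-1}2^{-\lambda_0/3}\right)^v~.
\]
\item Suppose that $a<n$, so that $k\le Jn$. Now we cannot afford the factor $2^n$, and we pass to an event that is invariant under translation. Call $(t,\sigma)\in[K]\times\bits^\ell$ {\em suspect} for $A$ if $M_{t,\sigma}(x+y)=0$ for some $x,y\in A$ at distance $\ge D$, whatever their addresses are. Bad pairs are suspect, and all translates of $A$ have the same suspect pairs. So it is enough to consider $(n+1)^{Ek}$ sets. A given set has $v$ suspect pairs w.p.\ at most
\[
\left(K2^\ell\cdot k^22^{-\lambda/3}\right)^v\le\left((Jn)^32^{-\lambda_0/3}\right)^v~.
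\]
\end{itemize}
In both cases the probability in question is at most $(n+1)^{2Ek}\theta^v$, where $\theta=3(Jn)^3\delta^{-1}2^{-\lambda_0/3}$. Let $X=JL\log(n)/\delta$. Since $J,L,n\ge2$,
\[
\log\left(3(Jn)^3\delta^{-1}\right)\le 3X\qquad\text{and}\qquad
\frac{3E}{\mu K}\log(n+1)=\frac{6(L+1)J}{\delta}\log(n+1)\le 15X~.
\]
As $\lambda_0/3\ge 20X$, we get $\theta\le(n+1)^{-3E/(\mu K)}$, and therefore $\theta^v\le(n+1)^{-3Ek}$. Summing over $k$, the probability of failure is at most $\sum_{k\ge1}(n+1)^{-Ek}<1$. Hence the required $M$ exists.

Fix this $M$ and a relevant $A$. By (\ref{eq:reps}),
\[
\loss(\Gamma^M,A)\le\gamma K|A|+\sum_{t=1}^K\left(|A_t|-|\Gamma^M_t(A_t)|\right)~.
\]
For each $t$, pair up as many points of $A_t$ as possible inside each fiber of $\Gamma^M_t$. As in (\ref{eq:pattern}), this gives a pattern whose size is at least half the last sum. It is also a pattern for $\Gamma$, so at most $\delta K|A|$ of its collisions have distance $<D$. Every other collision $(t,\{x,y\})$ has $x,y\in A_{t,\sigma}$ for some bad $(t,\sigma)$, and each such fiber holds at most $J/2$ disjoint pairs. So there are at most $\frac J2\mu K|A|=\frac\delta2K|A|$ other collisions. The last sum is therefore at most $3\delta K|A|$.
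\end{proof}

\subsection{From distance $D$ to distance $JD$}\label{sec:scale}
Let $R=\lceil L/\log J\rceil$, so that $J^R\ge r$.

\begin{lemma}\label{lem:scale}
Let $\Theta$ be a $(D,\delta)$-separating scheme of arity $D\le n$, where $\delta\in(0,1)$. Replace each map of $\Theta$ by $J$ copies, and then apply lemma \ref{lem:round} with $a=1,J,\ldots,J^{R-1}$ in turn. The resulting scheme $\Gamma$, of arity $K=JD$, is $(JD,12R\delta)$-separating.
\end{lemma}

\begin{proof}
A pattern for the list of copies splits into $J$ patterns for $\Theta$. So this list is $(D,\delta)$-separating, as are its extensions. The loss on a singleton is $0$, so the first application of lemma \ref{lem:round} is valid with $\gamma=0$. Each application supplies the hypothesis of the next. After $R$ of them,
\begin{equation}\label{eq:diam}
\loss(\Gamma,B)\le 3R\delta K|B|\quad\text{for every $B$ of size $\le r$ and diameter $\le 2(L+1)K$}~.
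\end{equation}

Assume that some $A$ with $|A|\le r$ carries a pattern of more than $12R\delta K|A|$ collisions, all of distance $<K$. View the pattern as a multigraph on $A$. Repeatedly delete vertices of degree at most $12R\delta K$. This cannot remove all the edges, so we are left with a non-empty multigraph $H$ in which all degrees exceed $12R\delta K$.

Fix a vertex of $H$, and let $B_\rho$ be the set of vertices within $\rho$ steps of it in $H$. There is an integer $0\le\rho\le L$ with $|B_{\rho+1}|\le2|B_\rho|$, since otherwise $|B_{\lfloor L\rfloor+1}|>2^{\lfloor L\rfloor+1}>r$. Let $B=B_{\rho+1}$. Each step in $H$ changes fewer than $K$ coordinates, so the diameter of $B$ is at most $2(L+1)K$. All edges of $H$ that touch $B_\rho$ lie inside $B$. They form a pattern on $B$ of size greater than
\[
\tfrac12\cdot12R\delta K|B_\rho|\ge3R\delta K|B|~.
\]
By (\ref{eq:pattern}), this contradicts (\ref{eq:diam}).
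\end{proof}

\subsection{From $\ch_{\Gamma,P}$ to branching programs}
Let $u=\left\lceil\log^{2/3}n+\sqrt{\log n\cdot\log L}\right\rceil$.

\begin{lemma}\label{lem:scheme}
For every constant $\eta\in(0,1)$ there are $W=2^{O(u)}$ and a scheme $\Gamma$ of arity $K$, with $n<K\le nW$, such that:
\begin{enumerate}
\item $\loss(\Gamma,A)\le\eta K|A|$ for every $A$ with $|A|\le r$.
\item $\ch_{\Gamma,P}\subset\bp(nW,W+s)$ for every predicate $P$ of space $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $J=2^u$ and $p=\lfloor\log(n)/u\rfloor+1$, so that $J^{p-1}\le n<J^p$. Let $\delta_i=\frac\eta2(12R)^{i-p}$.

Start with the scheme of arity $1$ and length $0$. It is $(1,\delta_0)$-separating, as no collision has distance $<1$. In phase $i=0,\ldots,p-1$, apply lemma \ref{lem:scale} with $D=J^i$ and $\delta=\delta_i$. The final scheme $\Gamma$ has arity $K=J^p\le nJ$ and is $(K,\eta/2)$-separating. Every collision has distance at most $n<K$. So (\ref{eq:pattern}) gives the first item.

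Next, we bound the final length $\ell$. There are $pR$ extensions, and in all of them $\lambda_0\le\lambda^*:=\lceil60JL\log(n)/\delta_0\rceil$. In each phase, at most $p$ extensions have $a<n$. Such an extension multiplies the length by $4$ and adds $\lambda_0$. Every other extension only adds $\lambda_0$. Hence $\ell\le4^{p^2}pR\lambda^*$. Since $R\le L+1$,
\[
\log\ell=O\left(p^2+p\log L+u+\log\log n\right)~.
\]
We have $p\le\log^{1/3}n+1$, so $p^2=O(u)$. We also have $\log n\cdot\log L\le u^2$ and $L\le n$. These give $\log L\le u$ and $p\log L\le2u$. Therefore $\ell=2^{O(u)}$.

It remains to compute $h_\psi$. The copying steps arrange the maps in a $J$-ary tree of depth $p$. The vertices at depth $i+1$ are the maps produced by phase $i$, and we number the leaves $\Gamma_1,\ldots,\Gamma_K$ from left to right. The value of a vertex at depth $i+1$ on $x$ is the value of its parent, followed by at most $\ell$ further bits. Each of these bits is a parity of at most $\lceil n/J^i\rceil\le2n/J^i$ variables. The set of variables is determined by the vertex and by the preceding bits of the value.

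The program traverses the tree in depth first order. It stores the part of the current value computed so far, including the parity in progress, and it truncates this string when it returns to a parent. We pad each parity at depth $i+1$ to exactly $\lceil n/J^i\rceil$ reads. Then the position in the traversal depends only on the layer, and need not be stored. When leaf $t$ is completed, the program passes the bit $\psi(t,\Gamma_t(x))$ to the program for $P$, whose state it also stores. The matrices and $\psi$ are built into the labels and edges of the program.

The space is at most $\ell+s$, and the time is at most
\[
\sum_{i=0}^{p-1}J^{i+1}\cdot\ell\cdot\frac{2n}{J^i}=2pJ\ell n~.
\]
The lemma follows with $W=2pJ\ell=2^{O(u)}$.
\end{proof}

\subsection{Wrapping up -- theorem \ref{thm:main} and corollary \ref{cor:ac0}}\label{sec:wrap}
Apply lemma \ref{lem:scheme} with $\eta=\frac13$, and let $P$ be parity, which has space $1$. Choose $\psi$ uniformly. Then $h_\psi\in\bp(nW,W+1)$.

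Let $A$ be a non-empty set of at most $r$ points. Its edges have $K|A|$ variable occurrences, and they contain more than $K|A|/2$ distinct variables. So some variable occurs exactly once, and $\sum_{x\in A}h_\psi(x)\bmod 2$ is a uniform bit. Thus, on any $r$ points, all non-trivial Fourier coefficients of the distribution of $h_\psi$ vanish. That distribution is therefore uniform, which proves theorem \ref{thm:main}.

Now suppose that $\Phi_n$ has a circuit of constant depth and size $Q$, and density at least $1/Q$. Apply theorem \ref{thm:brav} with $\beta=\frac1{2Q}$. For some $r=(\log Q)^{O(1)}$, the test $\Phi_n$ accepts every $r$-wise independent function with positive probability. By theorem \ref{thm:main}, if $r\le 2^n$ it accepts a member of $\bp(nW,W)$. If $Q=2^{\poly(n)}$, then $r=\poly(n)$ and $W=2^{O(\log^{2/3}n)}$. This is corollary \ref{cor:ac0}. If $Q=2^{2^{n^{o(1)}}}$, then $r=2^{n^{o(1)}}$ and $W=n^{o(1)}$. This is remark \ref{rem:large}.

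\section{Proof of theorem \ref{thm:natural}}\label{sec:natural}
Let $\eta$, $P_K$ and $N(\cdot)$ be as in assumption \ref{hyp}. We first adjust the number of variables in our hypergraph.

\begin{lemma}\label{lem:hyper}
For all large $n$ there are $K>n$ and an $(N^{1-\eta},1-\eta)$-expanding hypergraph $G$, of arity $K$ and on $N=N(K)$ variables, with the following properties. Its edges are indexed by $\bits^n$, and every $b:\bits^n\to\bits$ that is satisfiable for $(G,P_K)$ lies in $\bp(n^{1+o(1)},n^{o(1)})$.
\end{lemma}

\begin{proof}
Apply lemma \ref{lem:scheme} with $\eta/2$ in place of $\eta$, and with $r=\max_{k\le n^2}N(k)=2^{n^{o(1)}}$. Then $W=n^{o(1)}$. So, for large $n$, we have $K\le n^2$ and $N\le r$.

Set aside $K$ disjoint groups of $\lfloor N/K\rfloor$ variables. For each $t$ independently, let $\pi_t$ be a uniformly random map from $\bits^\ell$ to group $t$. The edge indexed by $x$ is $(\pi_1(\Gamma_1(x)),\ldots,\pi_K(\Gamma_K(x)))$. Composing an assignment with the maps $\pi_t$ shows that every satisfiable $b$ lies in $\ch_{\Gamma,P_K}$. Since $P_K$ has space $n^{o(1)}$, this gives the bounds on time and space.

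To prove expansion, fix $A$ of size $a\le N^{1-\eta}$. The number of distinct pairs $(t,\Gamma_t(x))$ with $x\in A$ is between $(1-\eta/2)Ka$ and $Ka$. Reveal their images one at a time. Given the past, each image repeats an earlier one w.p.\ at most $a/\lfloor N/K\rfloor\le2KN^{-\eta}\le1/K$. So, for large $K$, the probability of at least $\eta Ka/2$ repetitions is at most
\[
2^{Ka}K^{-\eta Ka/2}\le2^{-2Ka}~.
\]
There are at most $2^{na}\le2^{Ka}$ sets of size $a$, and $\sum_{a\ge1}2^{-Ka}<1$. Hence some choice of the maps $\pi_t$ makes $G$ expanding.
\end{proof}

Suppose that $\Phi$ is useful against $\bp(n^{1+\epsilon},n^\epsilon)$, and that for some integer $c$ it has density at least $2^{-cn}$ and circuits of size $2^{cn}$. Take a large $n$ at which $\Phi_n$ rejects the whole class. Let $G$ be the hypergraph of lemma \ref{lem:hyper} for $n'=(c+1)n$. It has $2^{n'}\le2^K$ edges.

Given $b:\bits^{n'}\to\bits$, fix the first $cn$ variables in all possible ways, and accept if $\Phi_n$ accepts one of the $2^{cn}$ resulting functions. This is a circuit of size $2^{O(n)}\le 2^{O(K)}$. If $b$ is uniform, then these functions are independent and uniform, so the circuit accepts w.p.\ at least $1-1/e>\frac12$. If $b$ is satisfiable, then they all lie in $\bp(n^{1+o(1)},n^{o(1)})$, so the circuit rejects. We have obtained a refuter for $(G,P_K)$ with $K$ arbitrarily large, contrary to assumption \ref{hyp}.

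\section{Proof of theorems \ref{thm:depth} and \ref{thm:learn}}\label{sec:rest}
Theorem \ref{thm:depth} follows from theorem \ref{thm:natural}, applied with $\epsilon/3$, and from the next lemma. The lemma is the circuit form of Nepomnja\v{s}\v{c}i\u{\i}'s simulation \cite{Nep}, and we recall its proof.

\begin{lemma}
For constant $d\ge2$ and $S\ge1$, every function in $\bp(T,S)$ has a circuit of depth $d$ and size $2^{O(ST^{1/(d-1)})}$.
\end{lemma}

\begin{proof}
Let $q=\lceil T^{1/(d-1)}\rceil$, and pad the program to time $q^{d-1}$. We claim that for nodes $y,z$ that are $q^k$ layers apart, the event ``$y$ leads to $z$'' has circuits of depth $k+1$ and size $2^{O(kqS)}$, with either type of top gate.

For $k=1$, the event is a decision tree of depth $q$, so it has both a DNF and a CNF of size $2^{O(q)}$. For $k>1$, it is an OR, over at most $2^{qS}$ sequences of intermediate nodes, of an AND of $q$ events for $k-1$. Use circuits with a top AND for these events, and merge the adjacent AND layers. This gives depth $k+1$ with a top OR. The complement of the event is the OR of ``$y$ leads to $z'$'' over the other nodes $z'$ in the layer of $z$. So the complement also has such a circuit, and negating it gives a top AND.

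Finally, take $k=d-1$, and merge the top OR's over all accepting nodes.
\end{proof}

For theorem \ref{thm:learn}, suppose that a learner for one of the two classes runs in time $2^n/10$. Suppose that w.p.\ at least $\frac12$ it returns a hypothesis of error at most $\frac14$, which can be evaluated in time $2^{O(n)}$. There are at most $2^{2^n}$ targets. So we can fix $2^n+1$ sequences of coins such that every target is learnt with at least one of them. Given a truth table $f$, let $\Phi_n$ run the learner with each of these sequences, within the stated time bounds. It accepts if no run yields a hypothesis that agrees with $f$ on at least $\frac34$ of the inputs. This test has size $2^{O(n)}$ and rejects the whole class.

Now let $f$ be uniform, and consider one run. Given the answers to its queries, the other values of $f$ are independent fair bits. The hypothesis would have to predict at least $(\frac34-\frac1{10})2^n$ of them correctly. By Hoeffding's bound, this has probability $\exp(-\Omega(2^n))$. Hence $\Phi$ has density $1-o(1)$, contradicting theorem \ref{thm:natural} or theorem \ref{thm:depth}.

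\section{Open questions}
The barrier for general natural proofs is conditional, and the construction leaves room for improvement.
\begin{enumerate}
\item Can theorem \ref{thm:natural} be based on an assumption about random hypergraphs, such as the random $K$-SAT assumption of \cite{DS}?
\item For $r=\poly(n)$, can $W$ be made polylogarithmic? This would bring the barrier within a polylogarithmic factor of \cite{BSSV}.
\item Our matrices are found by the probabilistic method, and the order in which variables are read depends on the input. Is there an explicit construction, or an oblivious one?
\end{enumerate}

\end{document}
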